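\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\G}{\mathcal G}
\renewcommand{\H}{\mathcal H}
\newcommand{\Ex}{\mathbf E}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\operatorname{id}}
\newcommand{\solve}{\operatorname{solve}}

\begin{document}

\title{Approximate equilibria of exponentially long\\ string diagrams of bounded width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that the compositional structure of a game can give an exponential saving in computing its equilibria. We consider finite string diagrams of fixed width, written as programs that name and reuse subdiagrams, so that $m$ lines can describe about $2^m$ decisions. Players maximise expected payoffs in $[0,1]$. Each either moves once, with arbitrary partial information, or is one of a bounded number who move repeatedly and see the current state. We compute a mixed $\eps$-Nash equilibrium, in compressed form, in time polynomial in $1/\eps$ and the size of the program. For exponentially small $\eps$ this problem is PSPACE-hard. We also show that, for fixed numbers of states and players, an $\eps$-subgame-perfect equilibrium of a $T$-stage stochastic game can be found by solving $(\log T/\eps)^{O(1)}$ one-shot games.

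The method is to remember only the order of the numbers in a context and the leading digits of the gaps between them. The resulting error is equivalent to a small bias in every transition, which a process with bounded memory can hardly detect.
\end{abstract}

\section{Introduction}

This paper gives an algorithm that finds an approximate equilibrium of a game from a compositional description, without unfolding that description. For string diagrams of fixed width, its running time is polynomial in the size of the description and the inverse of the error, even when the game has exponentially many players or rounds.

Our starting point is the pregames of Hedges \cite{hedges15}, later developed into open games \cite{ghani18} and extended to probabilistic choice \cite{bolt23}. A pregame is judged relative to a \emph{context}, made of a history and a continuation, and the equilibria of a composite are defined from those of its parts. This makes large games easy to write down: the definitions $\G_{j+1}=\G_j\circ\G_j$ produce $2^m$ copies of $\G_0$ in $m$ lines. It does not obviously make them easy to solve. Each copy of $\G_0$ stands in a different context, so a solution for one copy need not be of any use for another.

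The obvious remedy is to round contexts to a grid. In a game with $n$ stages, however, each stage may move a probability by $1/n$, and a coarser grid loses all of these movements. We round the \emph{gaps} between the numbers in a context instead, keeping their leading digits. We prove that, at fixed width and for a balanced description, $O(\log\log n+\log(1/\eps))$ bits for each gap are enough. There are then so few different contexts that they can all be tabulated. With payoffs in $[0,1]$ and additive error $\eps$, the results are as follows.
\begin{itemize}
\item At fixed width, an $\eps$-Nash equilibrium can be computed in time polynomial in $1/\eps$ and the size of the description (theorem \ref{main}). Players who move once may be partially informed, and their incentives are measured ex ante. A bounded number of players may move repeatedly, provided that they see the current state. For these, $\eps$ bounds the gain from changing \emph{all} of their moves together.
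\item For fixed numbers of states and players, and arbitrary finite move sets, backward induction through $T$ stages of a stochastic game can be replaced by solving $(\log T/\eps)^{O(1)}$ one-shot games (theorem \ref{backward}).
\item In the first result, $1/\eps$ cannot be replaced by $\log(1/\eps)$ unless $\mathrm P=\mathrm{PSPACE}$ (theorem \ref{hard}).
\end{itemize}
The exponents grow quickly with the width, and we make no claim of practical efficiency.

The closest earlier algorithms take time polynomial in the \emph{unfolded} size of the game. They include backward induction for general-sum stochastic games \cite{kearns00}, the table-passing algorithm for graphical games on trees \cite{kearns01}, whose outline we follow, and the approximation scheme for single-agent influence diagrams of bounded width \cite{maua12}. For pure equilibria of graphical games of bounded width see \cite{lampis26}. Reuse of components has been exploited for string diagrams of Markov decision processes \cite{watanabe23}. With the horizon in binary and an unbounded number of states, finding an exactly optimal move is EXPTIME-complete already for one player \cite{balaji19}. We know of no earlier method for general-sum stochastic games, even with a fixed number of states, whose cost is polylogarithmic in the horizon without an assumption of discounting or mixing.

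One ingredient comes from pseudorandomness. Brody and Verbin \cite{brody10}, and then Steinberger \cite{steinberger13}, showed that a read-once branching program of constant width and length $n$ cannot detect a bias in its coins below an inverse power of $\log n$. Lemma \ref{variation} is a form of their result, and our proof of it adapts their collision and restriction argument. Multiplicative perturbations of time-homogeneous Markov chains are studied in \cite{solan03}. What is new here is the translation from distorted \emph{values} to biased \emph{transitions}, and the finite compositional approximation of equilibrium that it gives.

\paragraph{Outline}
Section \ref{programs} defines the games and their succinct descriptions. Section \ref{stability} proves that equilibrium survives a small distortion of every context. Section \ref{solving} gives the algorithm and the lower bound. Section \ref{induction} treats stochastic games, and section \ref{future} lists some open questions.

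\paragraph{Conventions}
Sets of states, moves and outcomes are finite and nonempty. We write $\Delta X$ for the distributions on $X$, with the total variation distance $\max_A|\pi(A)-\pi'(A)|$, and $\Ex$ for expectation. Logarithms are binary. Numerical inputs are rational, and $1/\eps\ge2$ is an integer. Functions on $[0,1]$ act on vectors coordinatewise, and distances between vectors are in the maximum norm.

\section{Programs of pregames}\label{programs}

We cut a diagram horizontally into stages. Following \cite{hedges15}, the interface $X\otimes S^*$ carries a state in $X$ forwards and an outcome in $S$ backwards. Fix a number $p\ge0$ of \emph{persistent players}, who take part in every stage.

\begin{definition}
A \emph{stage} $\G:X\otimes S^*\to Y\otimes R^*$ is given by:
\begin{itemize}
\item A finite set $J$ of \emph{local players}, with sets $A_j$ of pure strategies
\item A set $B_i$ of moves for each persistent player $i$
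\item For each $x\in X$, $a\in\prod_jA_j$ and $b\in\prod_iB_i$, a distribution $K(x,a,b)$ on pairs $(y,\phi)$, where $y\in Y$ and $\phi:R\to S$
\item Rewards $g_i(x,a,b)\ge0$ and utilities $u_j(x,a,b,y,r)\in[0,1]$
\end{itemize}
Its \emph{width} is the largest of $p$ and the sizes of $X,S,Y,R,J,A_j,B_i$. A \emph{stage profile} $\sigma$ consists of an element of $\Delta A_j$ for each $j$ and a function $X\to\Delta B_i$ for each $i$.
\end{definition}

Given $x$, the players randomise independently, and we write $K_\sigma(x)$ for the resulting distribution of $(y,\phi)$. A \emph{context} is a pair $\pi\in\Delta X$, $k:Y\to\Delta R$. In this context local player $j$ receives $\Ex\,u_j(x,a,b,y,r)$, where $x$ is drawn from $\pi$, the stage is played, and $r$ is drawn from $k(y)$.

Every finite diagram of utility-maximising decisions, stochastic computations and teleological units gives a stage. Each decision is a local player, whose pure strategies are the functions from her input wire to her output wire. She may therefore see all, part or none of $x$. Once the chance moves have been sampled, the play function gives $y$ and the coplay function gives $\phi$. Utilities are averaged over the chance moves conditionally on $(x,a,b,y)$. Persistent players are an addition to the language of \cite{hedges15}, where each decision deviates separately.

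\begin{definition}
A \emph{program} is a list of $m$ definitions, each of which is a stage or a well-typed composite $\H_2\circ\H_1$ of two earlier definitions. Stages have \emph{height} $0$, and the height of a composite is one more than the larger height of its parts. The last definition, of height $h$, unfolds to a sequence of $n\le2^h$ stages
\[ X_0\otimes R_0^*\to X_1\otimes R_1^*\to\cdots\to X_n\otimes R_n^* \]
The width of the program is the largest width of its stages. A \emph{closed program} also specifies $\pi_0\in\Delta X_0$, $k_n:X_n\to\Delta R_n$ and terminal payoffs $f_i:X_n\to[0,1]$. We require $\sum_t\rho_t+\max_{i,x}f_i(x)\le1$, where $\rho_t$ is the largest reward in stage $t$ (empty maxima are $0$).
\end{definition}

A persistent player receives the sum of her rewards and her terminal payoff. Average payoffs are obtained by dividing the rewards by $n$.

A diagram with at most $c$ Boolean wires across each horizontal cut is a composite of stages containing one box each, so its width is bounded in terms of $c$. Definitions that use $\otimes$ can be removed using $\G\otimes\H=(\G\otimes\id)\circ(\id\otimes\H)$ and distributing identities over composites. If the resulting diagram has at most $c$ wires across each cut, then each name occurs beside only boundedly many arrangements of identity wires, and the program grows by a constant factor.

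A \emph{profile} for a closed program is a sequence $\sigma=(\sigma_1,\dots,\sigma_n)$ of stage profiles. Different copies of a stage may be played differently. The profile determines the distribution $\pi_t$ of the state $x_t$, and the expected remaining payoff $v_{i,t}(x)$ of player $i$ when play starts from $x\in X_t$. It also determines continuations: $k_{t-1}(x)$ is the distribution of $\phi(r)$, where $(y,\phi)$ is drawn from $K_{\sigma_t}(x)$ and $r$ from $k_t(y)$.

\begin{definition}
A profile is an \emph{$\eps$-equilibrium} if
\begin{itemize}
\item no local player of any stage $t$ can gain more than $\eps$ in the context $(\pi_{t-1},k_t)$, and
\item no persistent player, starting from any time and state, can gain more than $\eps$ by changing her moves in any or all of the remaining stages.
\end{itemize}
A $0$-equilibrium is called \emph{exact}.
\end{definition}

The first condition is the mixed form of the recursive definition in \cite{hedges15}. It is the ordinary Nash condition, since a local player affects neither $\pi_{t-1}$ nor $k_t$. In the second condition the deviator faces a finite Markov decision process, so it is enough to consider deviations that depend only on the time and the state.

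Exact equilibria exist. Regard each local player, and each triple $(i,t,x)$, as a separate agent, where the latter chooses $i$'s move at $x\in X_t$ and receives $v_{i,t}(x)$. Every payoff is continuous, and affine in the agent's own mixed strategy, so Kakutani's theorem gives a profile of mutual best responses. By backward induction, a persistent player with no profitable single deviation has no profitable deviation.

Since a profile may be exponentially long, we describe it in the same way as the game. A \emph{compressed profile} is a list of definitions, each a rational stage profile or the concatenation of two earlier definitions. Given $t$ in binary, $\sigma_t$ can be read from it in polynomial time by computing the length of each definition and descending from the last.

\section{Stability theorems}\label{stability}

By a \emph{chain} we mean a Markov chain $x_0,\dots,x_n$ whose state sets $X_t$ and transition matrices $P_t:X_{t-1}\to\Delta X_t$ may depend on time.

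\begin{lemma}\label{variation}
There is an absolute constant $c\ge1$ such that the following holds with $V(N,n)=(c\log2nN)^{2N}$. If a chain has at most $N$ states at each time, $o:X_n\to[0,1]$ and $W_t=\Ex[o(x_n)\mid x_t]$, then
\[ \sum_{t=1}^n\Ex|W_t-W_{t-1}|\le V(N,n) \]
\end{lemma}

\begin{proof}
Call the left-hand side the \emph{variation}. By averaging, we may fix $x_0$.

\paragraph{Fair coins}
Suppose first that $x_t=F_{t,\xi_t}(x_{t-1})$ for functions $F_{t,0},F_{t,1}$ and independent fair bits $\xi_t$. Here we allow the last state set to have any size. Put $L=\lceil2\log n\rceil+1$. We prove by induction on $N$ that every such chain of length at most $n$ has variation at most $(L+2)^{N-1}$.

The last step contributes at most $1$, and if $N=1$ the others contribute nothing. Let $N\ge2$. By adding unreachable states, identify all state sets but the last with $\{1,\dots,N\}$. Exchanging $F_{t,0}(x)$ with $F_{t,1}(x)$ for a single $x$ does not change the transition matrix. So we may assume $F_{t,0}\le F_{t,1}$ pointwise at every step but the last. Call such a step \emph{active} if $F_{t,0}\ne F_{t,1}$. Inactive steps contribute nothing. At an active step the sums $\sum_xF_{t,0}(x)$ and $\sum_xF_{t,1}(x)$ differ, so at least one of the two functions is not a bijection.

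Deal the active steps cyclically into $L$ classes, and fix a class $I$. Let $W^I_t$ be the expected output given the bits up to time $t$ and all bits outside $I$. For $t\in I$, independence gives
\[ W_t-W_{t-1}=\Ex[W^I_t-W^I_{t-1}\mid\xi_1,\dots,\xi_t] \]
By Jensen's inequality, the contribution of $I$ is at most the expected variation of the chain obtained by fixing the bits outside $I$ at random.

Between consecutive members of $I$ there are $L-1$ active steps. Except with probability at most $n2^{-(L-1)}\le1/n$, each of these stretches then contains a non-bijective function. In that case at most $N-1$ states are reachable just before each member of $I$, and only one before the first. Merging the deterministic steps into their neighbours gives a chain to which the induction hypothesis applies. In the exceptional case the variation is at most $|I|$. Summing over the classes, the total variation is at most
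\[ 1+L(L+2)^{N-2}+1\le(L+2)^{N-1} \]

\paragraph{General transitions}
A transition from $x$ can be sampled by considering the targets $y$ in order and accepting each with a suitable conditional probability $q_{xy}$, the last with probability $1$. Truncate each $q_{xy}<1$ to $d=\lceil\log3n^2N\rceil$ binary digits. This moves each row of each matrix by at most $N2^{-d}$. Hence it moves the functions $W_t$ and the distribution of the path by at most $nN2^{-d}$, and the variation by at most $3n^2N2^{-d}\le1$.

The truncated chain can be run on fair bits with $2N+1$ states: the old states, the new states and one scratch state. Treat the pairs $(x,y)$ one after another. If $q_{xy}=1$, move from the old state $x$ to the new state $y$. Otherwise move from $x$ to the scratch state and read $d$ bits. If the first $1$ is the $j$th bit, leave for $y$ when the $j$th digit of $q_{xy}$ is $1$, and return to $x$ when it is $0$. If there is no $1$, return to $x$ at the end. All other states stay fixed meanwhile. This moves from $x$ to $y$ with probability $q_{xy}$.

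The new chain has length at most $nN^2(d+2)$. By the triangle inequality its variation is at least that of the truncated chain, so the first part gives the result.
\end{proof}

\begin{definition}
For $\lambda\ge1$, a \emph{$\lambda$-distortion} is an increasing bijection $\psi:[0,1]\to[0,1]$ whose difference quotients all lie in $[1/\lambda,\lambda]$.
\end{definition}

The inverse of a $\lambda$-distortion is a $\lambda$-distortion, and the constants multiply under composition. Also $|\psi(s)-s|\le\lambda-1$. The next lemma allows the equations for an expected payoff to be distorted differently at every step. Adding up the errors would give a bound of order $n(\lambda-1)$, and the lemma replaces the factor $n$ by $V$.

\begin{lemma}\label{distortion}
Consider a chain with at most $N$ states at each time, functions $z_t:X_t\to[0,1]$, rewards $r_t:X_{t-1}\to[0,\rho_t]$ with $\sum_t\rho_t\le1$, and $\lambda$-distortions $\psi_t$. Let $\theta\ge0$ and put
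\begin{equation}\label{gamma}
\gamma=\lambda n\theta+3(\lambda^2-1)V(N,n)
\end{equation}
Suppose that for all $t$ and $x$,
\[ r_t(x)+\sum_yP_t(x,y)\,\psi_t(z_t(y))\le\psi_t(z_{t-1}(x))+\theta \]
Then, for the chain started at any time $s$ in any state $x$,
\[ \Ex\Big[\sum_{t>s}r_t(x_{t-1})+z_n(x_n)\Big]\le z_s(x)+\gamma \]
The same holds with both inequalities reversed and $\theta,\gamma$ replaced by $-\theta,-\gamma$.
\end{lemma}

\begin{proof}
We move the distortion from the values to the probabilities. Choose $c_t(x,y)\in[1/\lambda,\lambda]$ such that
\[ \psi_t(z_t(y))-\psi_t(z_{t-1}(x))=c_t(x,y)\,(z_t(y)-z_{t-1}(x)) \]
and define
\[ Z_t(x)=\sum_yP_t(x,y)c_t(x,y)\qquad Q_t(x,y)=\frac{P_t(x,y)c_t(x,y)}{Z_t(x)} \]
Then $Q_t$ is a transition matrix and $Z_t(x)\in[1/\lambda,\lambda]$. Dividing the hypothesis by $Z_t(x)$, and using $|1-1/Z_t(x)|\le\lambda-1$, gives
\[ r_t(x)+\sum_yQ_t(x,y)z_t(y)\le z_{t-1}(x)+\lambda\theta+(\lambda-1)\rho_t \]
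Summing over $t$ proves the conclusion for the chain $Q$, with error $\lambda n\theta+\lambda-1$.

It remains to compare the two chains. Entrywise we have $|Q_t-P_t|\le(\lambda^2-1)\min(P_t,Q_t)$. Let $P^\mu_t=(1-\mu)P_t+\mu Q_t$ for $\mu\in[0,1]$. Fix a time $T\ge s$ and a function $o:X_T\to[0,1]$, and let $W^\mu_t(x)$ be the expectation of $o(x_T)$ under $P^\mu$ from $x\in X_t$. The rows of $Q_t-P_t$ sum to zero, so the product rule gives
\[ \frac d{d\mu}\Ex_\mu\,o(x_T)=\sum_{s<t\le T}\sum_{x,y}\Pr\nolimits_\mu(x_{t-1}=x)\,(Q_t-P_t)(x,y)\,\big(W^\mu_t(y)-W^\mu_{t-1}(x)\big) \]
Since $|Q_t-P_t|\le(\lambda^2-1)P^\mu_t$, lemma \ref{variation} bounds this in absolute value by $(\lambda^2-1)V(N,n)$. The expectations of $o(x_T)$ under $P$ and $Q$ therefore differ by at most this amount. Apply this to $z_n$, and to $r_t/\rho_t$ whenever $\rho_t>0$. The total payoffs differ by at most $2(\lambda^2-1)V(N,n)$, and the two errors add up to at most $\gamma$. The reversed inequalities are proved in the same way.
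\end{proof}

We now put histories, continuations and payoffs into the form required by this lemma. An \emph{interface vector} for $X\otimes S^*$ is a family $z$ of numbers in $[0,1]$,
\[ z(A)\quad(A\subseteq X)\qquad z(x,C)\quad(x\in X,\ C\subseteq S)\qquad z(i,x)\quad(1\le i\le p,\ x\in X) \]
No additivity in $A$ or $C$ is assumed, so a distortion of an interface vector is again one. The \emph{true vector} of a profile at time $t$ has coordinates $\pi_t(A)$, $k_t(x)(C)$ and $v_{i,t}(x)$.

\begin{definition}\label{solution}
Let $\sigma$ be a profile for a stage $X\otimes S^*\to Y\otimes R^*$. A pair $(z,z')$ of vectors for its two interfaces is a \emph{$\theta$-solution} for $\sigma$ if, for all coordinates:
\begin{enumerate}
\item $|z'(A)-\Ex\,z(F^{-1}A)|\le\theta$, where $F:X\to Y$ is a random function with independent values, and $F(x)$ is distributed as $y$ under $K_\sigma(x)$
\item $|z(x,C)-\Ex\,z'(y,\phi^{-1}C)|\le\theta$, where $(y,\phi)$ is drawn from $K_\sigma(x)$
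\item $|z(i,x)-\Ex[g_i(x,a,b)+z'(i,y)]|\le\theta$ when $\sigma$ is played from $x$, and this expectation is at most $z(i,x)+\theta$ if $i$ makes any other move
\item There is a context $(\pi,k)$ with $|\pi(A)-z(A)|\le\theta$ and $|k(y)(C)-z'(y,C)|\le\theta$ in which no local player can gain by deviating from $\sigma$
\end{enumerate}
\end{definition}

For any profile, the true vectors make the differences in conditions 1--3 vanish. For condition 1 this is the identity $\Ex\,\pi(F^{-1}A)=\sum_x\pi(x)\Pr(F(x)\in A)$. For an exact equilibrium, consecutive true vectors form $0$-solutions.

\begin{definition}
A \emph{$(\lambda,\theta)$-certificate} for $(\sigma_1,\dots,\sigma_n)$ is a sequence of interface vectors $z_0,\dots,z_n$ such that, for each $t$, some $\lambda$-distortion $\psi_t$ makes $(\psi_tz_{t-1},\psi_tz_t)$ a $\theta$-solution for $\sigma_t$. For a closed program, the certificate and the pair $(z_0,z_n)$ are called \emph{anchored} if $z_0(A)$, $z_n(x,C)$ and $z_n(i,x)$ are within $\theta$ of $\pi_0(A)$, $k_n(x)(C)$ and $f_i(x)$ respectively.
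\end{definition}

Certificates with a common endpoint can be concatenated. Applying a $\lambda'$-distortion $\psi$ to every vector of a $(\lambda,\theta)$-certificate gives a $(\lambda\lambda',\theta)$-certificate for the same profile, witnessed by the maps $\psi_t\circ\psi^{-1}$. This is how a solution will be reused in a new context.

\begin{theorem}\label{certificate}
Let $z_0,\dots,z_n$ be an anchored $(\lambda,\theta)$-certificate for a profile $\sigma$ of a closed program of width at most $w$. Define $\gamma$ by \eqref{gamma} with $N=w2^w$. Then each $z_t$ is within $2\gamma$ of the true vector of $\sigma$, and $\sigma$ is a $12\gamma$-equilibrium.
\end{theorem}

\begin{proof}
Note that $\theta+\lambda-1\le\gamma$.

\paragraph{Histories}
Consider the chain, running backwards in time, whose states are the subsets of $X_t$ and whose transitions are $A\mapsto F^{-1}A$. Condition 1 gives both hypotheses of lemma \ref{distortion} for this chain, with zero rewards. Hence $z_t(A)$ is within $\gamma$ of $\Ex\,z_0(A_0)$, where $A_0$ is the state reached from $A$ at time $0$. By anchoring, this is within $\theta$ of $\Ex\,\pi_0(A_0)=\pi_t(A)$.

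\paragraph{Continuations}
Apply the same argument to condition 2 and the forward chain $(x,C)\mapsto(y,\phi^{-1}C)$, which has at most $w2^w$ states. It shows that $z_t(x,C)$ is within $\gamma+\theta$ of $k_t(x)(C)$.

\paragraph{Persistent players}
Apply lemma \ref{distortion} to condition 3 and the chain of states under $\sigma$, with the expected rewards of player $i$. It shows that $z_t(i,x)$ is within $\gamma+\theta$ of $v_{i,t}(x)$. Now let $i$ use any deviation depending on the time and the state. The resulting chain and rewards still satisfy the upper inequality, so her payoff from $x$ is at most $z_t(i,x)+\gamma+\theta$. She gains at most $4\gamma$.

\paragraph{Local players}
The coordinates of the context given by condition 4 at stage $t$ are within $\theta+\lambda-1$ of those of $z_{t-1}$ and $z_t$. So its history, and each value of its continuation, are within $3\gamma$ of the true ones in total variation. The payoff from any strategy differs by at most $6\gamma$ between the two contexts, and a local player gains at most $12\gamma$ in the true one.
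\end{proof}

\section{Solving programs}\label{solving}

Let $\tau=2^{-E}$ and $\delta$ be negative powers of $2$. By the \emph{grid} we mean the multiples of $\tau$ in $[0,1]$, and rounding is to a nearest grid point.

\begin{definition}
A vector $u\in[0,1]^D$ is \emph{separated} if any two of $0,1,u_1,\dots,u_D$ are equal or differ by at least $\tau$. Two separated vectors lie in the same \emph{cell} if these $D+2$ numbers have the same order and ties in both, and corresponding gaps between consecutive distinct values lie in the same interval
\[ \big[\,2^{-e}(1+j\delta),\ 2^{-e}(1+(j+1)\delta)\,\big)\qquad 0\le e\le E,\quad0\le j<1/\delta \]
where $e$ and $j$ are integers.
\end{definition}

Every grid vector is separated. Each cell is defined by linear equations and inequalities, and the number of cells is at most
\begin{equation}\label{cells}
(D+2)^D\,\big((E+1)/\delta\big)^{D+1}
\end{equation}
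If $u$ and $u'$ lie in the same cell, linear interpolation gives a $(1+\delta)$-distortion $\psi$ with $\psi u=u'$.

We use one standard result of real algebraic geometry \cite{renegar92,basu06}. For a fixed number of variables and a fixed degree, one can decide in polynomial time whether a system of rational polynomial equations and inequalities has a real solution. If it does, one can approximate a solution to within $2^{-k}$ in time polynomial in $k$ and the size of the system.

\begin{theorem}\label{main}
For each $w$ there are a constant $C_w$ and a deterministic algorithm with the following property. Its input is $\eps$ and a closed program of width at most $w$, with $m$ definitions, height $h$ and numbers of at most $\ell$ bits. In time
\[ O\big(m\,((h+\ell)/\eps)^{C_w}\big) \]
it outputs a nonempty list of compressed $\eps$-equilibria, with estimates of their payoffs $v_{i,0}(x)$ and final probabilities $\pi_n(A)$ accurate to $\eps$. For every exact equilibrium, these quantities are within $\eps$ of those of some member of the list.
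\end{theorem}

\begin{proof}
Put $N=w2^w$, $\lambda=(1+\delta)^{h+1}$ and $\theta=\tau$. Choose $\delta$ of order $\eps/((h+1)V(N,n))$ and $\tau$ of order $\eps/n$, small enough that $\gamma\le\eps/24$ in \eqref{gamma}. A pair of interface vectors has dimension bounded in terms of $w$. Since $\log n\le h$, the number \eqref{cells} of cells of such pairs is polynomial in $h$ and $1/\eps$.

\paragraph{The tables}
For each definition $\G$ in turn we compute a set $T(\G)$ of cells.
\begin{itemize}
\item If $\G$ is a stage, $T(\G)$ consists of the cells that contain a $\tau$-solution for some stage profile. With each such cell we store one such profile.
\item If $\G=\H_2\circ\H_1$, then $c\in T(\G)$ iff there are $c_1\in T(\H_1)$, $c_2\in T(\H_2)$ and vectors $u,u',u''$ such that
\[ (u,u')\in c_1\qquad(u',u'')\in c_2\qquad(u,u'')\in c \]
With $c$ we store one such pair $(c_1,c_2)$.
\end{itemize}
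Each test of the first kind is a polynomial system whose degree and number of variables are bounded in terms of $w$. For each triple of cells, the test of the second kind is a linear system of bounded dimension. So the tables are computed within the stated time. The stored data assign a compressed profile $\sigma(\G,c)$ to each entry, for the moment with real probabilities. For the last definition, we list the profiles of those entries whose cell contains an anchored pair, which is again a linear condition.

\paragraph{Soundness}
Let $\G$ have height $j$, and let $c\in T(\G)$. We claim that \emph{every} pair in $c$ is the pair of endpoints of a $((1+\delta)^{j+1},\tau)$-certificate for $\sigma(\G,c)$.

First, \emph{some} pair in $c$ has a $((1+\delta)^j,\tau)$-certificate. For a stage it is the solution that was found. For a composite it is $(u,u'')$: by induction $(u,u')$ and $(u',u'')$ have such certificates, and we concatenate them. Any other pair in $c$ is the image of this pair under a $(1+\delta)$-distortion. Applying that distortion to the whole certificate proves the claim.

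By theorem \ref{certificate}, every listed profile is an $\eps/2$-equilibrium. Moreover, any anchored pair in its cell is within $2\gamma$ of its true vectors at times $0$ and $n$. We use one such pair for the estimates.

\paragraph{Completeness}
Take an exact equilibrium and round its true vectors to the grid, obtaining $z_0,\dots,z_n$. Each coordinate moves by at most $\tau/2$, so consecutive vectors form $\tau$-solutions. If an occurrence of $\G$ occupies stages $s+1,\dots,t$ of the unfolding, then the cell of $(z_s,z_t)$ belongs to $T(\G)$. This follows by induction on height, using the rounded vectors themselves as witnesses. In particular the cell of the anchored pair $(z_0,z_n)$ contributes a profile to the list. The true vectors of that profile at times $0$ and $n$ are within $2\gamma+\tau/2$ of those of the exact equilibrium. Since an exact equilibrium exists, the list is nonempty.

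\paragraph{Rational output}
Replace each stored mixed strategy by a rational one within $\eps/(16wn)$ in total variation. This needs $O(h+\log(1/\eps))$ bits. A play draws from at most $2wn$ mixed strategies. So every probability and expected payoff, with or without a deviation, changes by at most $\eps/8$, and all the errors above remain below $\eps$.
\end{proof}

Since $h\le m$, the running time is polynomial in $1/\eps$ and the size of the program. The theorem also applies to a diagram given by listing its $n$ stages. A balanced bracketing then has $m=O(n)$ and $h=O(\log n)$, so the time is $n\,((\log n+\ell)/\eps)^{O(1)}$ at every fixed width.

The list allows selection among equilibria. For example, choosing the largest estimate gives an $\eps$-equilibrium in which a chosen persistent player receives at least her best exact equilibrium payoff, less $3\eps$.

Some restriction on width is needed. A single stage of unbounded width can be any bimatrix game, and these have no fully polynomial approximation scheme unless all of PPAD can be solved in polynomial time \cite{chen09}. The next theorem shows that approximation is needed too. Its proof combines an arithmetic gadget of the kind used in \cite{daskalakis09} with the Cantor-set encoding of stacks, as in \cite{siegelmann95}.

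\begin{theorem}\label{hard}
There is a fixed $w$ for which the following problem is PSPACE-hard, even with no persistent players: given a closed program of width at most $w$ and a number $k$ in unary, find the strategy of the last player in some $2^{-k}$-equilibrium.
\end{theorem}

\begin{proof}
A \emph{sweeping machine} has a finite set $Q$ of control states, an initial state, an absorbing accepting state, and functions $M:Q\times\{0,1\}\to Q\times\{0,1\}$ and $e:Q\to Q$. In one pass it reads a binary word using $M$, emitting one digit for each digit read. It then applies $e$ to its state, and begins the next pass on the reverse of the emitted word. A deterministic linear bounded automaton can be put into this form by coding its tape in binary and simulating its head by full sweeps. So for some fixed machine it is PSPACE-hard to decide whether a word of length $s$ leads to acceptance. It is enough to run $|Q|2^s$ passes.

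\paragraph{The program}
The states are triples $(q,a,b)\in Q\times\{0,1\}^2$, and the backward wires are trivial. Write $\alpha=\Pr(a=1)$ and $\beta=\Pr(b=1)$. These numbers represent the unread digits and the reversed emitted digits, where $d_1d_2\cdots$ is represented by $\sum_j2d_j3^{-j}$. Initially $q$ is the initial state, $\alpha$ represents the input and $\beta=0$.

In a \emph{step} stage, three local players who observe nothing choose bits $d$, $a'$ and $c$. Their respective utilities are
\[ [d=a]\qquad[a'=c]\qquad\tfrac16\big(3+c\,(3a-2d-a')\big) \]
where brackets denote indicators. With $(q',d')=M(q,d)$, the next state is $(q',a',b')$, where $b'=d'$ with probability $2/3$ and $b'=b$ otherwise. A \emph{turn} stage sends $(q,a,b)$ to $(e(q),b,0)$. A pass consists of $s$ steps and a turn. We compose $|Q|2^s$ passes, and add a last player who observes nothing and receives $1$ for guessing correctly whether $q$ is accepting, and $0$ otherwise. By repeated squaring this takes $O(s)$ definitions. Let $n$ be the number of stages, and choose $\eps=2^{-k}\le3^{-s}/(288n)$ with $k=O(s)$.

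\paragraph{One step}
Fix an $\eps$-equilibrium. In a step, let $\zeta=3\alpha-2\Pr(d=1)$, let $\bar\zeta$ be the nearest point of $[0,1]$ to $\zeta$, and let $\alpha'=\Pr(a'=1)$. We claim that $|\alpha'-\bar\zeta|\le24\eps$. If $\alpha'<\bar\zeta-24\eps$, the third player prefers $c=1$ by $(\zeta-\alpha')/6>4\eps$, so $\Pr(c=1)\ge3/4$. Then the second player prefers $a'=1$ by at least $1/2$, so $\alpha'\ge1-2\eps$, a contradiction. The other case is symmetric.

\paragraph{The whole run}
We show by induction that, before each step, $\alpha$ is within $1/12$ of the value given by the machine's run. That value lies in $[0,1/3]$ or $[2/3,1]$ according to the next digit. So whenever the bound holds, the first player prefers the correct digit by at least $1/6$, and errs with probability at most $6\eps$. The probability of any error so far is thus at most $6n\eps$, and outside that event the control state and the emitted digits are correct. Hence $\beta$ has error at most $6n\eps$, and so does $\alpha$ at the start of each pass. Within a pass, a step takes an error $\eta$ in $\alpha$ to at most $3\eta+12\eps+24\eps$. The error therefore never exceeds $3^s(6n+18)\eps\le1/12$, which completes the induction.

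The final control state is correct with probability at least $1-6n\eps\ge3/4$. So the last player announces the machine's answer with probability at least $1-2\eps$.
\end{proof}

\section{Relationship to backward induction}\label{induction}

A closed program with no local players and trivial backward wires is a finite-horizon stochastic game, whose rules may change from stage to stage. Its $\eps$-equilibria are the $\eps$-subgame-perfect equilibria in Markov strategies. With $N$ states, backward induction solves $Nn$ one-shot games. Histories play no part in this case, so we can dispense with the search over cells, and with the bound on the move sets. It is enough to run backward induction with a cache indexed by cells.

\begin{theorem}\label{backward}
Fix $N$ and $p$. Consider closed programs with no local players, trivial backward wires, $p$ persistent players, at most $N$ states at each interface and arbitrary finite move sets. For such a program with $m$ definitions and height $h$, a compressed $\eps$-equilibrium can be computed in time polynomial in $1/\eps$ and the size of the program, using
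\[ O\big(m\,((h+1)/\eps)^{O(pN^2)}\big) \]
calls to a procedure that finds a Nash equilibrium of a one-shot game to a requested accuracy. For two-player zero-sum games, and for games in which only one player has a choice at each state, no such procedure is needed.
\end{theorem}

\begin{proof}
Halve all payoffs and $\eps$, so that total payoffs are at most $1/2$. We keep only the coordinates $z(i,x)$ and only condition 3 of definition \ref{solution}. The paragraph on persistent players in the proof of theorem \ref{certificate} uses nothing else, and applies with $V(N,n)$ in \eqref{gamma}. Put $\lambda=(1+\delta)^{h+1}$ and $\theta=(h+2)\tau$. Choose $\delta$ of order $\eps/((h+1)V(N,n))$ and $\tau$ of order $\eps/((h+2)n)$, so that $\lambda\le2$ and $\gamma\le\eps/4$.

For a grid vector $z'$ on the output interface of $\G$, define $\solve(\G,z')$ as follows.
\begin{enumerate}
\item If the cache has no entry for $\G$ and the cell of $z'$, make one.
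\begin{itemize}
\item If $\G$ is a stage, find for each $x$ a $\tau/2$-equilibrium of the one-shot game with payoffs $\Ex[g_i+z'(i,y)]$. Let $z$ be the vector of equilibrium payoffs, rounded to the grid. Store $(z,z')$ and the stage profile.
\item If $\G=\H_2\circ\H_1$, let $z=\solve(\H_1,\solve(\H_2,z'))$. Store $(z,z')$ and the names of the two entries used.
\end{itemize}
\item Let $(u,u')$ be the stored pair, and let $\psi$ be the piecewise linear $(1+\delta)$-distortion with $\psi u'=z'$ given by interpolation. Return $\psi u$, rounded to the grid.
\end{enumerate}
We call this procedure on the last definition and the rounded terminal payoffs. The entries define a compressed profile.

We claim that if a call at height $j$ with argument $z'$ returns $z$, then the profile of its entry has a $((1+\delta)^{j+1},(j+2)\tau)$-certificate from $z$ to $z'$. The stored pair has a $((1+\delta)^j,(j+1)\tau)$-certificate: for a stage it is a $\tau$-solution, and for a composite we concatenate the two certificates given by induction. Applying $\psi$ multiplies the first parameter by $1+\delta$. Rounding moves the first vector by at most $\tau/2$, and its image under $\psi_1$ by at most $\lambda\tau/2\le\tau$. This proves the claim. The outermost call thus yields an anchored $(\lambda,\theta)$-certificate, and no player can gain more than $4\gamma\le\eps$.

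We must also check that the vectors computed in step 1 stay in $[0,1]$. When an entry for a stage is being made, every enclosing call is still in step 1. So the certificates of the completed calls that cover the later stages concatenate to a certificate from $z'$ to the rounded terminal payoffs. Hence $z'$ is within $2\gamma$ of the true payoffs of a profile for those stages, and the one-shot payoffs lie between $0$ and $1/2+2\gamma\le1$.

By \eqref{cells} with $D\le pN$, there are $O(((h+1)/\eps)^{O(pN^2)})$ entries for each definition. Making an entry takes two recursive calls or at most $N$ one-shot games. All stored vectors lie on the grid, so their bit lengths are $O(h+\log(1/\eps))$.

If only one player has a choice, a one-shot game is solved by taking a maximum. In the zero-sum case, where the second player minimises the first player's payoff, keep only the first player's coordinates and solve the matrix games by linear programming. The second player's deviations then satisfy the reversed inequality of lemma \ref{distortion}, and the proof is otherwise unchanged.
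\end{proof}

Repeating one stage $T\ge2$ times takes $m,h=O(\log T)$. So a $T$-stage stochastic game with fixed $N$ and $p$, and average or terminal payoffs in $[0,1]$, has an $\eps$-subgame-perfect Markov equilibrium that uses only $(\log T/\eps)^{O(1)}$ different stage profiles, and one can be found by solving that many one-shot games. This bound does not depend on the transition probabilities, the rewards or the numbers of moves.

\section{Future directions}\label{future}

We finish with some questions that the proofs leave open.

\begin{itemize}
\item The exponent of $h$ in theorems \ref{main} and \ref{backward} grows with the width. We do not know whether this is necessary when $\eps$ is fixed, or whether there is an algorithm whose time is a function of $w$ and $\eps$ multiplied by a fixed polynomial in the size of the program.

\item Nested tensor products can give a diagram of unbounded width in which every named component has a small interface. Our stability argument fails there, because a recursive majority of three coins multiplies a small bias by about $3/2$ at each level. The complexity of approximate equilibrium for such programs is not settled here.

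\item Persistent players must see the state. For a player with imperfect recall, equilibria in behavioural strategies need not exist, and deviations are not controlled by a value for each state. One could still ask for an algorithm that finds an approximate equilibrium whenever an exact one exists.

\item Utility maximisation by local players enters the tables only through condition 4 of definition \ref{solution}. This suggests an extension to the selection functions of \cite{hedges15}, in which each agent is exactly rational in a context close to her true one.

\item The procedure of section \ref{induction} is a small change to ordinary backward induction, and it only visits the cells that it needs. It would be useful to know how many these are in economic models, and how coarse $\delta$ can be in practice.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{balaji19} N. Balaji, S. Kiefer, P. Novotn\'y, G. A. P\'erez and M. Shirmohammadi. On the complexity of value iteration. In \emph{ICALP}, 2019.

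\bibitem{basu06} S. Basu, R. Pollack and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.

\bibitem{bolt23} J. Bolt, J. Hedges and P. Zahn. Bayesian open games. \emph{Compositionality} 5, 2023.

\bibitem{brody10} J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. In \emph{FOCS}, 2010.

\bibitem{chen09} X. Chen, X. Deng and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. \emph{Journal of the ACM} 56, 2009.

\bibitem{daskalakis09} C. Daskalakis, P. W. Goldberg and C. H. Papadimitriou. The complexity of computing a Nash equilibrium. \emph{SIAM Journal on Computing} 39, 2009.

\bibitem{ghani18} N. Ghani, J. Hedges, V. Winschel and P. Zahn. Compositional game theory. In \emph{LICS}, 2018.

\bibitem{hedges15} J. Hedges. String diagrams for game theory. arXiv preprint, March 2015.

\bibitem{kearns01} M. Kearns, M. L. Littman and S. Singh. Graphical models for game theory. In \emph{UAI}, 2001.

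\bibitem{kearns00} M. Kearns, Y. Mansour and S. Singh. Fast planning in stochastic games. In \emph{UAI}, 2000.

\bibitem{lampis26} M. Lampis and Y. Lu. Pure Nash equilibria in graphical games of bounded width revisited. arXiv:2607.07627, 2026.

\bibitem{maua12} D. D. Mau\'a, C. P. de Campos and M. Zaffalon. The complexity of approximately solving influence diagrams. In \emph{UAI}, 2012.

\bibitem{renegar92} J. Renegar. On the computational complexity of approximating solutions for real algebraic formulae. \emph{SIAM Journal on Computing} 21, 1992.

\bibitem{siegelmann95} H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. \emph{Journal of Computer and System Sciences} 50, 1995.

\bibitem{solan03} E. Solan and N. Vieille. Perturbed Markov chains. \emph{Journal of Applied Probability} 40, 2003.

\bibitem{steinberger13} J. Steinberger. The distinguishability of product distributions by read-once branching programs. In \emph{CCC}, 2013.

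\bibitem{watanabe23} K. Watanabe, C. Eberhart, K. Asada and I. Hasuo. Compositional probabilistic model checking with string diagrams of MDPs. In \emph{CAV}, 2023.

\end{thebibliography}

\end{document}
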